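\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\overrightarrow{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title{From Alon's Bound to Strong Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyclic ordering of the edges at each vertex of a $d$-regular graph defines an action of $\mathbb Z/2*\mathbb Z/d$ on its oriented edges. Fix $d\ge3$. We show that a sequence of $d$-regular graphs admits orderings for which these actions converge strongly if and only if its non-trivial eigenvalues are at most $2\sqrt{d-1}+o(1)$ in absolute value and its balls of any fixed radius eventually contain at most one cycle. In particular, every sequence of non-bipartite cubic Ramanujan graphs with girth tending to infinity is dual to triangulations of closed hyperbolic surfaces with spectral gap tending to $\frac14$. We also show that every graph of bounded degree and large enough girth has a $2$-covering whose new eigenvalues are at most $\rho+\eps$ in absolute value, where $\rho$ is the spectral radius of its universal cover. The proofs combine the non-backtracking matrix with the solution of the Kadison--Singer problem.
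\end{abstract}

\section{Introduction}

For a $d$-regular graph\footnote{Loops and parallel edges are allowed. Graphs are finite, except for the infinite coverings and trees that appear in the proofs.} $\Gamma$ on $N$ vertices, let $\lambda(\Gamma)$ be the norm of its adjacency matrix on the functions of mean zero. By the Alon--Boppana bound, $\lambda(\Gamma)\ge2\sqrt{d-1}-o_N(1)$. We refer to the opposite inequality, $\lambda(\Gamma)\le2\sqrt{d-1}+o_N(1)$, as \emph{Alon's bound}. It holds for the non-bipartite Ramanujan graphs of \cite{LPS,Mor}. By Friedman's proof \cite{Fri} of Alon's conjecture \cite{Alo}, it also holds asymptotically almost surely (a.a.s.) for random regular graphs (see also \cite{Bor}).

Random graphs have a much stronger property. Suppose that a group $\G$ acts on a sequence of finite sets. Let $\pi_n^0$ be its representations on the functions of mean zero, and let $\pi_\infty$ be its regular representation. The actions \emph{converge strongly} if
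\[
\|\pi_n^0(z)\|\longrightarrow\|\pi_\infty(z)\|\qquad\text{for every }z\in\mathbb C[\G].
\]
Alon's bound is this statement for a single element $z$. Bordenave and Collins \cite{BC} proved that random actions of free groups converge strongly, and a second proof was found in \cite{CGTV}. Their theorem led Hide and Magee \cite{HM} to the first hyperbolic surfaces of large genus with asymptotically optimal spectral gap. We refer to \cite{Mag} for a survey.

Friedman and Puder \cite{FP} illustrate the advantage of deducing Alon's bound from the Hashimoto non-backtracking matrix. They close by contrasting the regular case, where this one matrix suffices, with the many non-backtracking operators used in \cite{BC}. The point of the present paper is that the one Hashimoto matrix controls all the others, once suitable local choices are made at the vertices. This is true for arbitrary graphs without small tangles, whether or not they are random.

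Let $\E$ be the set of oriented edges of $\Gamma$. A \emph{rotation system} is a cyclic ordering, for each vertex, of the $d$ oriented edges leaving it. It defines a right action on $\E$ of
\[
\G=\langle\tau,\sigma\mid\tau^2=\sigma^d=1\rangle,
\]
in which $\tau$ reverses an edge and $\sigma$ moves it to the next edge with the same tail. Call a graph \emph{$r$-tangle-free} if the subgraph induced on every ball of radius $r$ contains at most one cycle, and let $r(\Gamma)$ be the supremum of such $r$. For example, $r(\Gamma)\to\infty$ whenever the girth tends to infinity.

\begin{thm}\label{thm:main}
Fix $d\ge3$, and let $\Gamma_n$ be a $d$-regular graph on $N_n$ vertices. The following are equivalent.
\begin{enumerate}
\item[(a)] $\lambda(\Gamma_n)\le2\sqrt{d-1}+o(1)$ and $r(\Gamma_n)\to\infty$.
\item[(b)] The graphs $\Gamma_n$ have rotation systems for which the actions of $\G$ on the oriented edges converge strongly.
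\end{enumerate}
If (a) holds and $\log\log N_n=o(r(\Gamma_n))$, then uniformly random rotation systems give strong convergence in probability.
\end{thm}

At least for $d=3$, the scale $\log\log N_n$ in the last assertion is sharp (Proposition \ref{prop:sharp}). So the equivalence itself cannot be proved by showing that most rotation systems work.

The theorem can also be read in terms of perfect matchings. The $d$ involutions $\sigma^i\tau\sigma^{-i}$ generate their free product, and their Schreier graph on $\E$ covers $\Gamma$ through the map sending an edge to its tail. Strong convergence passes to subgroups. Hence any sequence satisfying (a), such as the arithmetic graphs of \cite{LPS,Mor}, has $d$-sheeted coverings which split into $d$ strongly convergent perfect matchings. We do not claim that the graphs themselves split in this way.

When $d=3$ we have $\G\cong\mathrm{PSL}_2(\mathbb Z)$. A rotation system then prescribes a gluing of ideal hyperbolic triangles, one for each vertex, with dual graph $\Gamma$. Filling in the cusps gives a closed Riemann surface, the \emph{Belyi surface} of the rotation system, which we endow with its hyperbolic metric when its genus is at least two. Brooks and Makover \cite{BM} proved a uniform spectral gap for the surfaces obtained from random cubic graphs, and Shen and Wu \cite{SW} proved that this gap is nearly optimal. For a given graph, the classical comparison between graph and surface \cite{Bro} loses a constant factor. Theorem \ref{thm:main} shows that optimality can nevertheless be transferred.

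\begin{cor}\label{cor:surfaces}
Let $\Gamma_n$ be cubic graphs with $\lambda(\Gamma_n)\le2\sqrt2+o(1)$ and $r(\Gamma_n)\to\infty$. They have rotation systems whose Belyi surfaces have genus tending to infinity and first non-zero Laplace eigenvalue tending to $\frac14$.
\end{cor}

Our method also applies to coverings of irregular graphs. For a finite group $H$, an \emph{$H$-covering} of $\Gamma$ is the covering with fiber $H$ defined by labeling the oriented edges with elements of $H$, opposite edges receiving inverse labels. Its \emph{new} eigenvalues are those on the functions with mean zero on every fiber.

\begin{thm}\label{thm:cover}
For every $d$, every finite group $H$ and every $\eps>0$, there is an $r$ with the following property. Let $\Gamma$ be a connected $r$-tangle-free graph with degrees at most $d$, and let $\rho$ be the spectral radius of its universal cover. Then $\Gamma$ has an $H$-covering all of whose new eigenvalues lie in $[-\rho-\eps,\rho+\eps]$.

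Along any sequence of such graphs with $r(\Gamma_n)\to\infty$ and $\log\log N_n=o(r(\Gamma_n))$, a uniformly random labeling has this property a.a.s.
\end{thm}

For $H=\mathbb Z/2$ and regular $\Gamma$, this is an asymptotic form, for large girth, of the bound conjectured by Bilu and Linial \cite{BL}. Marcus, Spielman and Srivastava \cite{MSS1} proved the exact bound for $2$-coverings on one side of the spectrum, and Hall, Puder and Sawin \cite{HPS} extended it to coverings of every degree. The closest earlier two-sided result is due to Mohanty, O'Donnell and Paredes \cite{MOP}, who treat random $2$-coverings of regular graphs with $r(\Gamma)\gg(\log\log N)^2$. O'Donnell and Wu \cite{OW} extended it to matrix weights, and used it to propagate the Bordenave--Collins theorem from a small graph to its iterated coverings. In the first assertion of Theorem \ref{thm:cover}, the radius does not depend on $N$ at all. On the other hand, we obtain no useful rate of convergence.

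We do not count closed walks. Instead, we start from the expectation of a weighted Hashimoto matrix and fix its weights in boundedly many rounds, each on a well-separated set of vertices. A power of the current matrix is the sum of a part of small norm and a part with small rows and columns. The latter is a \emph{ghost} in the language of coarse geometry (compare \cite{WY}). Because walks do not backtrack, the terms created in a round have mean zero, and the Kadison--Singer theorem makes them negligible between two ghosts. Consequently, a round costs a constant factor but does not change the exponential growth rate.

Section \ref{sec:Hashimoto} collects basic facts about Hashimoto matrices. Section \ref{sec:weights} proves the general theorem on choosing weights, and Section \ref{sec:proof} deduces Theorem \ref{thm:main} from it. Section \ref{sec:cover} contains the proofs of Corollary \ref{cor:surfaces} and Theorem \ref{thm:cover}.

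\section{The Hashimoto matrix and its weighted versions}\label{sec:Hashimoto}

For $e\in\E$, write $t(e)$, $h(e)$ and $\bar e$ for its tail, head and reversal. Write $e\to f$ if $h(e)=t(f)$ and $f\ne\bar e$. The Hashimoto matrix acts by $(B\psi)(e)=\sum_{f:\,e\to f}\psi(f)$. When $\Gamma$ is $d$-regular we put $q=d-1$. The following form of the Ihara--Bass dictionary is standard, see \cite[Section 3]{LP}.

\begin{lem}\label{lem:B}
If $\Gamma_n$ are $d$-regular and $\lambda(\Gamma_n)\le2\sqrt q+o(1)$, then for every fixed $j$, the norm of $B^j$ on the functions of mean zero is at most $(1+qj)q^{j/2}+o(1)$.
\end{lem}

\begin{proof}
If $\phi$ is an adjacency eigenfunction with eigenvalue $\lambda$, then
\[
B(\phi\circ t)=q\,\phi\circ h,\qquad B(\phi\circ h)=\lambda\,\phi\circ h-\phi\circ t.
\]
As $\phi$ runs over an orthonormal eigenbasis containing a constant function, the invariant spaces $\mathrm{span}(\phi\circ t,\phi\circ h)$ are mutually orthogonal. On their common orthogonal complement, $(B\psi)(e)=-\psi(\bar e)$. For non-constant $\phi$, put $B$ in triangular form in an orthonormal basis of the corresponding space. The diagonal entries are roots of $\mu^2-\lambda\mu+q$, so they have modulus at most $\sqrt q+o(1)$. The off-diagonal entry, if there is one, has modulus at most $\|B\|\le q$. Taking the $j$-th power gives the bound.
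\end{proof}

Now let $\Gamma$ be any graph. A \emph{weighted Hashimoto matrix} with block size $m$ is an operator $M$ on $\ell^2(\E;\mathbb C^m)$ whose $m\times m$ block $M_{e,f}$ vanishes unless $e\to f$. Its \emph{weight} at a vertex $v$ is the part $M_v$ formed by the blocks with $h(e)=v=t(f)$, so that $M=\sum_vM_v$. Copying the weights defines an operator $\wt M$ on the universal cover (of each component). Different weights occupy different rows and different columns, so $\|M\|=\max_v\|M_v\|=\|\wt M\|$.

We locate an oriented edge at its tail. Thus a function on $\E$ is supported in a set of vertices if it vanishes on all edges whose tails lie outside that set. We shall often use the following immediate fact, for $k\le r$:
\begin{equation}\label{eq:far}
\text{if $\Gamma$ is $r$-tangle-free, distinct cycles of length $\le k$ are at distance $>r-k$.}
\end{equation}

\begin{lem}\label{lem:local}
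Let $\Gamma$ be $r$-tangle-free. Let $Q$ be a polynomial of degree at most $s$ in weighted Hashimoto matrices and their adjoints, and let $\wt Q$ be the same polynomial in their lifts. If $\psi$ is supported in a ball of radius $r-s-1$, then $\|Q\psi\|\le\|\wt Q\|\|\psi\|$.
\end{lem}

\begin{proof}
The fundamental group of the concentric ball of radius $r$ is trivial or infinite cyclic. Let $\Gamma'$ be the corresponding covering of $\Gamma$, and let $Q'$ be the lift of $Q$ to it. The ball lifts isomorphically to $\Gamma'$, and the computation of $Q\psi$ takes place inside it. Hence $\|Q\psi\|\le\|Q'\|\|\psi\|$.

It remains to see that $\|Q'\|\le\|\wt Q\|$ when $\Gamma'$ is the quotient of the universal cover by $\mathbb Z$. For this, lift a finitely supported function on $\Gamma'$ to $p$ consecutive fundamental domains and let $p\to\infty$. The boundary terms stay bounded.
\end{proof}

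Call an operator $L$ \emph{$\eta$-diffuse} if $\|L\psi\|\le\eta$ and $\|L^*\psi\|\le\eta$ for every unit vector $\psi$ supported on a single oriented edge.

\begin{lem}\label{lem:split}
Let $\Gamma$ be $r$-tangle-free, let $k\ge1$, and let $M$ be a weighted Hashimoto matrix. Suppose that $0\le a\le k$ and $\|\wt M^a\|\le\theta$, where $\theta>0$. Let $\Pi$ be the spectral projection of $(M^a)^*M^a$ for the interval $(4\theta^2,\infty)$. Then
\[
M^a=S_a+L_a,\qquad S_a=M^a(I-\Pi),\qquad L_a=M^a\Pi,
\]
where $\|S_a\|\le2\theta$ and $L_a$ is $\eta$-diffuse with $\eta=\|M\|^a\,2^{-\lfloor(r-1)/2k\rfloor}$.
\end{lem}

\begin{proof}
The bound on $S_a$ is clear. Put $p=\lfloor(r-1)/2k\rfloor$ and $Q=((M^a)^*M^a)^p$. Then $\Pi\le(4\theta^2)^{-p}Q$ and $\|\wt Q\|\le\theta^{2p}$. For a unit vector $\psi$ supported on one edge, Lemma \ref{lem:local} gives $\|\Pi\psi\|^2\le4^{-p}$, which bounds $L_a\psi$. Also $L_a=\Pi'M^a$, where $\Pi'$ is the corresponding projection for $M^a(M^a)^*$, and the same argument bounds $L_a^*\psi$.
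\end{proof}

\section{Choosing the weights}\label{sec:weights}

Throughout this section, $\Gamma_n$ is a graph on $N_n$ vertices with degrees at most $d$, and $r(\Gamma_n)\to\infty$. We say that a sequence of events is \emph{attainable} if their probabilities are positive for all large $n$ and, in case $\log\log N_n=o(r(\Gamma_n))$, tend to $1$. We usually drop the index $n$.

A \emph{random} weighted Hashimoto matrix is one whose weights $M_v$ are independent and take finitely many values. A \emph{partial outcome} is obtained by choosing, for each $v$, either a possible value of $M_v$ or the mean $\Ex M_v$.

\begin{thm}\label{thm:weights}
Let $C\ge1$ and $0<\alpha<\beta$. There is a constant $K=K(d,C,\alpha,\beta)$ such that the following holds for every fixed $m$. Let $M$ be a random weighted Hashimoto matrix on $\Gamma_n$ with block size $m$, and let $P$ be a deterministic orthogonal projection commuting with all its outcomes. Assume that for every $j\ge0$,
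\begin{enumerate}
\item[(i)] every partial outcome $M_0$ satisfies $\|\wt M_0^j\|\le C\alpha^j$, and
\item[(ii)] $\limsup_n\|(\Ex M)^jP\|\le C\alpha^j$.
\end{enumerate}
Then the event that $\|M^jP\|\le K\beta^j$ for all $j\ge0$ is attainable.
\end{thm}

It will matter that $K$ does not depend on $m$, since we shall apply the theorem to direct sums. The proof uses two known results. The first is the theorem by which Marcus, Spielman and Srivastava \cite{MSS2} solved the Kadison--Singer problem, in the version for matrices of arbitrary rank due to Michael Cohen and to Br\"and\'en.

\begin{thm}[{\cite[Theorem 6.1]{Bra}}]\label{thm:KS}
Let $A_u$ be finitely many independent random positive semidefinite matrices, each taking finitely many values. If $\sum_u\Ex A_u=I$ and $\tr\Ex A_u\le\delta$ for all $u$, then $\|\sum_uA_u\|\le(1+\sqrt\delta)^2$ with positive probability.
\end{thm}

\begin{thm}[{\cite[Theorem 1.3]{Tro}}]\label{thm:Hoeffding}
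Let $X_u$ be independent Hermitian $D\times D$ matrices of mean zero. If $X_u^2\le R_u$ for deterministic $R_u$, then the largest eigenvalue of $\sum_uX_u$ is at least $x>0$ with probability at most $D\exp\big(-x^2/(8\|\sum_uR_u\|)\big)$.
\end{thm}

Let $\xi_v$ be independent variables indexed by the vertices, each with finitely many values. Call a random operator $Z$ on $\ell^2(\E;\mathbb C^m)$ \emph{$k$-local} if the block $Z_{e,f}$ vanishes when $\mathrm{dist}(t(e),t(f))>k$, and is a function of the variables $\xi_v$ with $\mathrm{dist}(t(e),v)\le k$.

\begin{lem}\label{lem:sandwich}
Consider $s$ triples $(L,Z,L')$ of operators of norm at most $b$. Suppose that each $Z$ is $k$-local with $\Ex Z=0$, and that $L,L'$ are deterministic and $\eta$-diffuse, where $0<\eta\le1$. Then the event that $\|LZL'\|\le c\sqrt\eta$ for all the triples has positive probability, and has probability at least $1-cNe^{-1/\eta}$. Here $c$ depends only on $d,m,k,b,s$.
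\end{lem}

\begin{proof}
Implicit constants depend on $d,m,k,b,s$. Partition the vertices greedily into $O(1)$ classes, so that distinct vertices of a class are at distance more than $4k$. Reveal the variables one class at a time. This writes each $Z$ as a sum of $O(1)$ martingale differences. It suffices to treat one class, conditionally on any values of the earlier variables.

The corresponding difference is a sum $\sum_u\Delta_u$ over the vertices of the class, where $\Delta_u$ consists of the rows within distance $k$ of $u$. Each $\Delta_u$ is a function of $\xi_u$ alone, has mean zero, and has norm at most $2b$. Moreover $\Delta_u=E_u\Delta_uE_u$, where $E_u$ is the projection onto the functions supported within distance $2k$ of $u$. These projections are mutually orthogonal and have rank $O(1)$. Put
\[
F_u=\begin{pmatrix}LE_u&0\\0&L'^*E_u\end{pmatrix},\qquad
X_u=F_u\begin{pmatrix}0&\Delta_u\\ \Delta_u^*&0\end{pmatrix}F_u^*,\qquad
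Y_u=2b\,F_uF_u^*,
\]
and take direct sums over the triples, keeping the notation. The largest eigenvalue of $\sum_uX_u$ is the maximum over the triples of $\|L(\sum_u\Delta_u)L'\|$. Since $L$ and $L'$ are diffuse, $\tr F_u^*F_u=O(\eta^2)$. Therefore
\[
Y_u+X_u\ge0,\qquad\sum_uY_u\le2b^3I,\qquad\tr Y_u=O(\eta^2),\qquad X_u^2\le O(\eta^2)\,Y_u.
\]

Write $2b^3I-\sum_uY_u$ as a sum of deterministic positive semidefinite matrices of trace at most $\eta^2$. Apply Theorem \ref{thm:KS} to these together with the matrices $Y_u+X_u$, all divided by $2b^3$. It gives $\sum_uX_u\le O(\eta)I$ with positive probability. Theorem \ref{thm:Hoeffding}, with $\|\sum_uR_u\|=O(\eta^2)$ and $D=O(N)$, gives $\sum_uX_u\le O(\sqrt\eta)I$ outside an event of probability $O(Ne^{-1/\eta})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
Dividing $M$, $\alpha$ and $\beta$ by $\sqrt{\alpha\beta}$, we may assume $\alpha<1<\beta$. We find $K=K(d,C,\alpha)$ such that for every fixed $k\ge1$, the event
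\begin{equation}\label{eq:goal}
\|M^jP\|\le K\qquad(0\le j\le k)
\end{equation}
is attainable. Choosing $k$ with $K\le\beta^k$ then gives the theorem by submultiplicativity. Implicit constants below may depend on $k$ and $m$, but not on $n$ or on the weights chosen. Note that $P$ commutes with every partial outcome, since these are averages of outcomes, and hence also with their adjoints.

Put $\nu=4C^2/(1-\alpha)$, and choose $\ell\ge1$ with $\nu\alpha^\ell\le\frac12$. Let $D$ be the set of vertices within distance $k$ of a cycle of length at most $k$. A non-backtracking walk of length at most $k$ cannot visit a vertex outside $D$ twice. Partition the vertices outside $D$ into $p=(d+1)^\ell$ possibly empty classes, so that distinct vertices of a class are at distance more than $\ell$. The number $p$ depends on neither $k$ nor $m$. We reveal the weights one class at a time, and reveal those in $D$ last.

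\medskip\noindent\emph{Revealing one class.}
Let $M_0$ be the current partial outcome, in which the unrevealed weights are replaced by their means. Suppose that
\begin{equation}\label{eq:induction}
\|M_0^aP\|\le K_0\qquad(0\le a\le k).
\end{equation}
By (ii), this holds at the start with $K_0=C+1$, for large $n$. Let $U$ be the next class and put $V=\sum_{v\in U}(M_v-\Ex M_v)$. The next partial outcome is $M_0+V$, and $\|V\|\le2C$ by (i).

Lemma \ref{lem:split} gives $M_0^a=S_a+L_a$ for $a\le k$, where both parts commute with $P$ and
\[
\|S_a\|\le2C\alpha^a,\qquad\|L_aP\|\le K_0,\qquad\|L_a\|=O(1).
\]
All the $L_a$ are $\eta$-diffuse, for a deterministic sequence $\eta=\eta_n>0$ tending to zero. If $\log\log N_n=o(r(\Gamma_n))$, the same lemma lets us take $\eta\log N_n\to0$.

Let $Z$ be a product of at most $k$ factors from $\{M_0,V\}$, at least one of which is $V$. It is $k$-local. Each of its blocks is a sum over non-backtracking walks of products of blocks of the weights along the walk. In a non-zero product, the factors $V$ occur at vertices of $U$, and these vertices are distinct because $U\cap D=\emptyset$. By independence, $\Ex Z=0$. So by Lemma \ref{lem:sandwich}, the event that
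\begin{equation}\label{eq:twoghosts}
\|L_aZL_{a'}\|=O(\sqrt\eta)\qquad\text{for all such $Z$ and all $a,a'\le k$}
\end{equation}
is attainable, uniformly in the weights revealed earlier. Assume that it holds.

For $j\le k$, expand
\[
(M_0+V)^j=\sum_{s+a_0+\dots+a_s=j}M_0^{a_0}VM_0^{a_1}V\cdots VM_0^{a_s}.
\]
Consecutive factors $V$ occur at distinct vertices of $U$, which are at distance more than $\ell$. We may therefore restrict the sum to $a_1,\dots,a_{s-1}\ge\ell$. Now substitute $M_0^a=S_a+L_a$ and expand again. There are $O(1)$ terms.

A term with at least two factors $L$ contains a segment $L_aVS_{b_1}V\cdots S_{b_i}VL_{a'}$, with $i\ge0$. In this segment, substitute back $S_b=M_0^b-L_b$. Every resulting monomial contains a product of the form in \eqref{eq:twoghosts}. Hence all these terms together have norm $O(\sqrt\eta)$.

A term with exactly one factor $L$ has the form $W L_aW'$. Here $W$ is either $I$ or a product $S_{a_0}V\cdots S_{a_{i-1}}V$ with $i\ge1$ and $a_1,\dots,a_{i-1}\ge\ell$, and $W'$ has the mirror form. The sum of the norms of all possible $W$ is at most
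\[
1+\sum_{i\ge1}\nu\,(\nu\alpha^\ell)^{i-1}\le1+2\nu,
\]
and the same holds for $W'$. The index $a$ is determined by $j$ and the exponents in $W$ and $W'$. After multiplication by $P$, these terms therefore contribute at most $(1+2\nu)^2K_0$. Similarly, the terms with no factor $L$ have the form $WS_a$ and contribute at most $2C(1+2\nu)$.

For large $n$, we conclude that $M_0+V$ satisfies \eqref{eq:induction} with $K_0$ replaced by
\[
(1+2\nu)^2K_0+2C(1+2\nu)+1.
\]
After $p$ rounds we reach a constant depending only on $d$, $C$ and $\alpha$.

\medskip\noindent\emph{Revealing $D$.}
Let $M_0$ be the partial outcome after these rounds, and let $M$ be any outcome completing it. For $j\le k$, only walks that meet $D$ contribute to $M^j-M_0^j$. By \eqref{eq:far}, for large $n$ this difference is a direct sum over the cycles of length at most $k$, and each summand is supported in a ball of radius $3k$. By Lemma \ref{lem:local} and (i), each summand has norm at most $2C$. Adding $2C$ to the constant gives \eqref{eq:goal}.
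\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Given a rotation system, put $(\pi(g)\psi)(e)=\psi(e\cdot g)$, and let $\pi^0$ be the restriction of $\pi$ to the functions of mean zero. On the $d$-regular tree, any rotation system gives a simply transitive action, so the same formula defines $\pi_\infty$. Let $|g|$ be the number of letters $\tau$ in the normal form of $g\in\G$. The elements
\[
x_i=\tau\sigma^i\qquad(1\le i\le q)
\]
are the possible turns: $e\cdot x_1,\dots,e\cdot x_q$ are exactly the edges $f$ with $e\to f$. Thus $B=\sum_i\pi(x_i)$, whatever the rotation system.

\subsection*{Necessity}

Assume (b), and put $\omega=\frac1d\sum_{i=0}^{d-1}\sigma^i$. Then $\pi(\omega)$ is the projection onto the functions of the tail, and $\pi(d\,\omega\tau\omega)$ acts on these as the adjacency matrix. So $\lambda(\Gamma_n)$ tends to the spectral radius $2\sqrt q$ of the tree.

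The stabilizer of an edge $e$ is naturally isomorphic to $\pi_1(\Gamma,t(e))$, and a reduced closed walk of length $j$ corresponds to an element with $|g|=j$. If $\Gamma_n$ is not $r$-tangle-free, some edge is thus fixed by two elements $g_1,g_2$ with $|g_i|\le2r+1$ that freely generate a free group. Then
\[
\|\pi^0_n(g_1+g_1^{-1}+g_2+g_2^{-1})\|=4,
\]
whereas the norm in $\pi_\infty$ is $2\sqrt3$. There are finitely many such pairs, so this happens for only finitely many $n$. This proves (a).

\subsection*{Sufficiency}

Assume (a). Every component of $\Gamma_n$ has more than one cycle, so its diameter tends to infinity. Together with \eqref{eq:far}, this shows that for each $R$ and all large $n$, some ball of radius $R$ is a tree. A finitely supported vector in $\ell^2(\G)$ can be copied into such a ball, and the projection of the copy onto the constants tends to zero. Hence $\liminf_n\|\pi_n^0(z)\|\ge\|\pi_\infty(z)\|$ for any choice of rotation systems.

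For the upper bound, choose the cyclic orders independently and uniformly. Let $\mathcal W$ be the set of finite words in $\{1,\dots,q\}$, and put $x_w=x_{i_1}\cdots x_{i_j}$ for $w=i_1\cdots i_j$. The \emph{rank} of $y\in\ell^2(\mathcal W)$ is the rank of the Hankel matrix $(y(uw))_{u,w\in\mathcal W}$. Write
\[
y[j]=\sum_{|w|=j}y(w)x_w\in\mathbb C[\G].
\]
The next proposition is a version of Haagerup's inequality \cite{Haa} on the finite graphs.

\begin{prop}\label{prop:Haagerup}
Assume (a). For every $m_0\ge1$ and $\beta>1$ there is $K=K(d,m_0,\beta)$ with the following property. For any finite set $\mathcal Y\subset\ell^2(\mathcal W)$ of elements of rank at most $m_0$, the event
\[
\|\pi^0(y[j])\|\le K\beta^j\|y\|_2\qquad(y\in\mathcal Y,\ j\ge0)
\]
is attainable.
\end{prop}

\begin{proof}
For $y\in\mathcal Y$, let $\mathcal S\subset\ell^2(\mathcal W)$ be the span of the columns of its Hankel matrix, so $\dim\mathcal S\le m_0$. Define operators $T_i$ on $\mathcal S$ by $(T_i\phi)(u)=\phi(ui)$, and put $T_w=T_{i_1}\cdots T_{i_j}$. Then
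\[
\sum_iT_i^*T_i\le I,\qquad(T_wy)(\emptyset)=y(w).
\]
Consider $M=\sum_iT_i\otimes\pi(x_i)$. This is a random weighted Hashimoto matrix, since its weight at $v$ depends only on the cyclic order at $v$. It commutes with the projection $P$ onto the $\mathcal S$-valued functions of mean zero. As $M^j=\sum_{|w|=j}T_w\otimes\pi(x_w)$, we have
\[
\|\pi^0(y[j])\|\le\|M^jP\|\,\|y\|_2.
\]

The edge $e\cdot x_i$ is uniformly distributed among the $q$ successors of $e$. So $\Ex M=\overline T\otimes B$, where $\overline T=\frac1q\sum_iT_i$ has norm at most $q^{-1/2}$. By Lemma \ref{lem:B},
\begin{equation}\label{eq:mean}
\limsup_n\|(\Ex M)^jP\|\le1+qj.
\end{equation}
This is our only use of Alon's bound.

Next, take any rotation system on the tree, and let $M_\infty$ be the corresponding operator. Fix an end of the tree. Call an edge \emph{up} if it points towards that end, and \emph{down} otherwise. The successors of a down edge are all down. Hence $M_\infty$ is block triangular, with diagonal blocks $M_\uparrow,M_\downarrow$ and a corner of norm at most $\sum_i\|T_i\|\le q$.

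Every up edge has exactly one up successor. So $M_\uparrow$ is a direct sum of columns with entries $T_1,\dots,T_q$, and $\|M_\uparrow\|\le1$. Every down edge has exactly one down predecessor. So $M_\downarrow^j$ is a direct sum of rows with entries $T_w$, $|w|=j$, and
\[
\|M_\downarrow^j\|^2\le\tr\sum_{|w|=j}T_wT_w^*=\tr\sum_{|w|=j}T_w^*T_w\le m_0.
\]
It follows that
\begin{equation}\label{eq:tree}
\|M_\infty^j\|\le\sqrt{m_0}\,(1+qj).
\end{equation}
The same bound holds for the lift of any partial outcome. Indeed, a non-backtracking walk in the tree visits each vertex at most once. So the $j$-th power of that lift is the average of $M_\infty^j$ over independent cyclic orders at the vertices of the tree that carry a mean weight.

The bounds \eqref{eq:mean} and \eqref{eq:tree} survive taking the direct sum over $y\in\mathcal Y$. Apply Theorem \ref{thm:weights} with $\alpha=\sqrt\beta$ and $C=\sqrt{m_0}\max_{j\ge0}(1+qj)\alpha^{-j}$.
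\end{proof}

We now show that the resolvents in the regular representation have bounded rank. The use of finite-rank commutators here is the easy direction of the rationality criterion of \cite{DR}. It replaces the reduction to non-backtracking operators in \cite{BC}.

Fix $\eps>0$ and a finite set $\mathcal Z\subset\mathbb C[\G]$ of elements of the form $z_0^*z_0$. We claim that the event
\begin{equation}\label{eq:upper}
\|\pi^0(z)\|\le\|\pi_\infty(z)\|+\eps\qquad(z\in\mathcal Z)
\end{equation}
is attainable. Constants below depend only on $d$, $\mathcal Z$ and $\eps$. Choose $s\ge1$ such that $|g|\le s$ on the supports of the elements of $\mathcal Z$. For $z\in\mathcal Z$ and $\zeta\ge\|\pi_\infty(z)\|+\eps$, put
\[
y=\sum_{p\ge0}\zeta^{-p-1}z^p\in\ell^2(\G).
\]
The resolvent $R=(\zeta-\pi_\infty(z))^{-1}$ has entries $R_{h,h'}=y(h^{-1}h')$. The element $z^p$ is supported on $\{|g|\le sp\}$, and $\|z^p\|_2\le\|\pi_\infty(z)\|^p$. So there is a constant $\gamma>1$ with
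\[
\sum_{g\in\G}\gamma^{2|g|}|y(g)|^2=O(1),\qquad\text{uniformly in }\zeta.
\]

Every element with at least $s+2$ letters $\tau$ can be written uniquely as $gx_wg'$, where
\[
g=\sigma^ix_u\ \text{ with }|u|=s+1,\qquad w\in\mathcal W,\qquad g'=\tau\sigma^{i'},\qquad0\le i,i'<d.
\]
For each of the finitely many pairs $(g,g')$, put $y_{g,g'}(w)=\gamma^{|w|}y(gx_wg')$. Then $\|y_{g,g'}\|_2=O(1)$.

To bound the rank of $y_{g,g'}$, let $\Omega$ be the set of elements whose normal form starts with $\tau$, and let $E$ be the projection onto $\ell^2(\Omega)$. The commutator $[E,\pi_\infty(z)]$ has finitely many non-zero entries, so its rank is at most some constant $m_0$. The same rank bound holds for $[E,R]=R[E,\pi_\infty(z)]R$. For all $w_1,w_2\in\mathcal W$ we have $(gx_{w_1})^{-1}\notin\Omega$ and $x_{w_2}g'\in\Omega$. Thus, up to scaling of rows and columns, the Hankel matrix of $y_{g,g'}$ is a submatrix of $[E,R]$. Its rank is at most $m_0$, independently of $\zeta$.

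Fix $\beta\in(1,\gamma)$ and take $K=K(d,m_0,\beta)$ from Proposition \ref{prop:Haagerup}. Suppose that the inequalities of that proposition hold for all the $y_{g,g'}$. Let a subscript $\le k$ denote restriction to the elements with at most $k$ letters $\tau$. Since $(\zeta-z)y=1$,
\[
(\zeta-z)\,y_{\le k}-1=\sum_hz(h)\big((hy)_{\le k}-h\,y_{\le k}\big).
\]
If $|h|\le s$, then $|hgx_wg'|=|hg|+|w|+1$. So for large $k$, the right-hand side is a linear combination, with bounded coefficients, of $O(1)$ elements
\[
\gamma^{-j}\,hg\;y_{g,g'}[j]\;g'\qquad\text{with }|j-k|=O(1).
\]
Its image under $\pi^0$ therefore has norm $O((\beta/\gamma)^k)$. Fix $k$, independently of $\zeta$, so that this is at most $\frac12$. Then $\zeta-\pi^0(z)$ is invertible, and its inverse has norm at most $2\|y_{\le k}\|_1=O(1)$. Hence $\pi^0(z)$ has no eigenvalue within some constant distance $\delta>0$ of $\zeta$.

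Finally, for each $z\in\mathcal Z$ let $\zeta$ run over a finite $\delta$-dense subset of the interval $[\|\pi_\infty(z)\|+\eps,\|z\|_1]$, if this is non-empty. Apply Proposition \ref{prop:Haagerup} to all the resulting $y_{g,g'}$ at once. This is legitimate because $K$, and hence $\delta$, does not depend on the finite set $\mathcal Y$. As the spectrum of $\pi^0(z)$ lies in $[0,\|z\|_1]$, we obtain \eqref{eq:upper}.

Since $\|\pi^0(z_0)\|^2=\|\pi^0(z_0^*z_0)\|$, the assertion about random rotation systems follows. For (b), enumerate the elements $z_0$ with coefficients in $\mathbb Q(\sqrt{-1})$. For each $p$ and all large $n$, some rotation system satisfies \eqref{eq:upper} with $\eps=1/p$ for the first $p$ of the elements $z_0^*z_0$. Let $p\to\infty$ slowly with $n$, and approximate a general element in $\ell^1$. This completes the proof of Theorem \ref{thm:main}.\qed

\subsection*{Random rotation systems may fail}

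The following example is obtained by planting small subgraphs in a Ramanujan graph, in the spirit of \cite{AGS}.

\begin{prop}\label{prop:sharp}
For every $c>0$ there are cubic graphs $\Gamma_n$ satisfying (a), with $r(\Gamma_n)\ge c\log\log N_n$, for which uniformly random rotation systems do not give strong convergence in probability.
\end{prop}

\begin{proof}
Start with non-bipartite cubic Ramanujan graphs $\Gamma'$ on $N\to\infty$ vertices, with girth at least a constant times $\log N$ \cite{Mor}. Put $g=\lfloor\frac12\log_2\log N\rfloor$. By \cite{ES}, there is a cubic graph of girth at least $g$ on $O(2^g)$ vertices. Call its vertices \emph{principal}, and subdivide each of its edges into $2p+1$ edges, where $p\ge1$ is fixed. This gives a graph $\Theta$ with $O(\sqrt{\log N})$ vertices, an even number of which have degree two.

Take $\lfloor\sqrt N\rfloor$ copies of $\Theta$. Delete from $\Gamma'$ edges at mutual distances at least $R=\lfloor\sqrt{\log N}\rfloor$, and join their endpoints bijectively to the vertices of degree two in the copies. A greedy choice provides enough such edges. The resulting cubic graph $\Gamma$ has girth at least $\min((2p+1)g,R)$. So it has the required tangle-free radius if $p$ is large.

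Complete $\Theta$ to an infinite cubic graph by attaching trees. Consider the positive function equal to $1.1$ on the principal vertices, to $1$ on the rest of $\Theta$, and to $2^{-j/2}$ at distance $j$ from $\Theta$. The adjacency operator multiplies it by at most $2\sqrt2$ at each vertex, so by Schur's test this operator has norm at most $2\sqrt2$.

Let $D$ consist of the copies of $\Theta$ and their neighbors in $\Gamma$, and put $j=\lfloor R/3\rfloor$. The $j$-neighborhood of $D$ embeds in a disjoint union of the completed graphs. Hence a unit eigenfunction $\phi$ of $\Gamma$ with eigenvalue $|\lambda|\ge2\sqrt2+\eps$ satisfies
\[
\|1_D\phi\|=|\lambda|^{-j}\|1_DA_\Gamma^j\phi\|\le(2\sqrt2/|\lambda|)^j=o(1),
\]
where $A_\Gamma$ is the adjacency matrix. If $\phi$ has mean zero, its restriction to $\Gamma'$ is then an approximate eigenfunction, almost orthogonal to the constants. This is impossible for large $N$, so (a) holds.

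Call a copy of $\Theta$ \emph{aligned} if, at each subdivision vertex, the walk along $\Theta$ coming from the nearer principal vertex makes the turn $x_1$. The opposite walk then makes the turn $x_2$. The copies are aligned independently, each with probability $N^{-o(1)}$, so a.a.s.\ one of them is. In that copy, the set of edges leaving principal vertices is invariant under $\sigma$ and under
\[
\tau'=x_1^px_2^p\tau=x_1^p\tau x_1^{-p}.
\]
Thus $\|\pi^0(\sigma+\sigma^{-1}+\tau')\|=3$. The normal form of the involution $\tau'$ begins and ends with $\tau$, so $\langle\sigma,\tau'\rangle\cong\mathbb Z/3*\mathbb Z/2$. This group is not amenable, and by Kesten's criterion the norm in $\pi_\infty$ is less than $3$.
\end{proof}

\section{Hyperbolic surfaces and coverings of irregular graphs}\label{sec:cover}

The passage from strong convergence to the Laplacian is due to Hide and Magee \cite{HM}. We include a short argument for the modular group.

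\begin{proof}[Proof of Corollary \ref{cor:surfaces}]
Choose rotation systems as in Theorem \ref{thm:main}(b). For large $n$ the graph $\Gamma_n$ is connected. Let $Y_n$ be the surface glued from ideal triangles. It is the covering of the modular orbifold associated with the action on $\E$, so
\[
L^2(Y_n)=L^2(\mathcal D)\otimes\ell^2(\E),
\]
where $\mathcal D\subset\mathbb H^2$ is the standard fundamental domain. The spectrum of $Y_n$ below $\frac14$ is discrete, and the modular orbifold has no eigenvalue in $(0,\frac14)$ \cite{Iwa}. Suppose that along a subsequence, $Y_n$ has a real unit eigenfunction $f$ with eigenvalue $\lambda\in(0,\frac14-\eps]$. Then $f$ has mean zero on the fibers.

The part of $Y_n$ over $\{\mathrm{Im}>2\}\subset\mathcal D$ is a union of cusps, on which the Dirichlet Laplacian is at least $\frac14$. Let $\chi$ be a fixed smooth function of the height, equal to $0$ below $2$ and to $1$ above $3$. Then
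\[
\tfrac14\int\chi^2f^2\le\int|\nabla(\chi f)|^2=\lambda\int\chi^2f^2+\int|\nabla\chi|^2f^2.
\]
So if $J$ denotes multiplication by the indicator of the part of height at most $3$, then $\|Jf\|^2\ge c$ for some $c=c(\eps)>0$.

Let $T$ be the operator averaging over discs of radius one in $\mathbb H^2$. It multiplies a Laplace eigenfunction with eigenvalue $\lambda$ by a number $\kappa(\lambda)$. The function $\kappa$ is positive and strictly decreasing on $[0,\frac14]$, and $\kappa(\frac14)$ is the norm of $T$ on $L^2(\mathbb H^2)$. By the spectral theorem,
\[
\langle JT^{2p}Jf,f\rangle\ge\kappa(\lambda)^{2p}\langle Jf,f\rangle^2\ge c^2\kappa(\tfrac14-\eps)^{2p}.
\]
On the other hand, $JT^{2p}J$ is a finite sum $\sum_gQ_g\otimes\pi(g)$, with Hilbert--Schmidt operators $Q_g$ independent of $n$. Strong convergence extends to matrix coefficients \cite[Proposition 3.3]{Mag}, and by approximation to compact ones. Therefore the left-hand side is at most $\kappa(\frac14)^{2p}+o(1)$. For large fixed $p$ this is a contradiction. So the spectral gap of $Y_n$ is at least $\frac14-o(1)$.

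The cusps of $Y_n$ correspond to the cycles of $x_1$ on $\E$, which are closed non-backtracking walks. By \eqref{eq:far} and connectedness, only $o(N_n)$ of them have length at most any fixed $k$. So there are $o(N_n)$ cusps, and by Euler's formula the closed surface $\overline Y_n$ has genus $(\frac14+o(1))N_n$.

By the Schwarz--Pick lemma, the hyperbolic area form of $\overline Y_n$ is at most that of $Y_n$. The Dirichlet energy is conformally invariant, so every smooth real function $u$ on $\overline Y_n$ satisfies
\[
\min_{b\in\mathbb R}\int_{\overline Y_n}(u-b)^2\le\min_{b\in\mathbb R}\int_{Y_n}(u-b)^2\le(4+o(1))\int_{\overline Y_n}|\nabla u|^2.
\]
The spectral gap of $\overline Y_n$ is thus at least $\frac14-o(1)$. It is at most $\frac14+o(1)$ because the genus tends to infinity \cite{Hub}.
\end{proof}

For irregular graphs, the substitute for the Ihara--Bass dictionary is a Hashimoto matrix weighted by Green functions of the universal cover, as in \cite{Ana,BC}.

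\begin{proof}[Proof of Theorem \ref{thm:cover}]
We may assume that $H$ is non-trivial and that the graphs have edges. It suffices to show that the conclusion is attainable along every sequence with $r(\Gamma_n)\to\infty$. This is the second assertion, and it rules out a sequence of counterexamples to the first.

Choose independent uniform $\xi_e\in H$ for $e\in\E$, and label $e$ by $\xi_e^{-1}\xi_{\bar e}$. This is a uniformly random labeling. Let $u_e$ be the unitary by which $\xi_e$ acts on the functions of mean zero on $H$. The new eigenvalues are the eigenvalues of
\[
(A_\xi\phi)(v)=\sum_{t(e)=v}u_e^{-1}u_{\bar e}\,\phi(h(e)).
\]

Let $\wt A$ be the adjacency operator of the universal cover, and let $x$ be real with $|x|\ge\rho+\eps$. Delete a lift of $e$ from the cover. Let $\zeta_e=\zeta_e(x)$ be the diagonal entry, at the head of this lift, of the resolvent $(x-\,\cdot\,)^{-1}$ of the remaining forest. The function $\zeta_e$ is odd, with $|\zeta_e|\le\eps^{-1}$ and $|\zeta_e'|\le\eps^{-2}$. Schur complementation gives
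\[
\zeta_e^{-1}=x-\sum_{f:\,e\to f}\zeta_f,\qquad0<\zeta_e\zeta_{\bar e}<1.
\]
The inequality holds because $\left(\begin{smallmatrix}\zeta_e^{-1}&-1\\-1&\zeta_{\bar e}^{-1}\end{smallmatrix}\right)$ is a Schur complement of the definite operator $x-\wt A$.

Define $M(x)_{e,f}=\zeta_e\,u_{\bar e}u_f^{-1}$ for $e\to f$. The weight at $v$ involves only the $\xi_f$ with $t(f)=v$, so the weights are independent. Since $f\ne\bar e$, we have $\Ex M(x)=0$.

Suppose that $A_\xi\phi=x\phi$ with $\phi\ne0$, and put
\[
\psi(e)=u_{\bar e}\,\phi(h(e))-\zeta_e\,u_e\,\phi(t(e)).
\]
Then $\psi\ne0$, because $\zeta_e\zeta_{\bar e}\ne1$. Moreover,
\[
\sum_{f:\,e\to f}u_f^{-1}\psi(f)=\zeta_e^{-1}\phi(h(e))-u_{\bar e}^{-1}u_e\,\phi(t(e))=\zeta_e^{-1}u_{\bar e}^{-1}\psi(e),
\]
that is, $M(x)\psi=\psi$. As $M(-x)=-M(x)$, it is enough to find $k$ with $\|M(x)^k\|<1$ for all $x\in[\rho+\eps,d]$.

For such $x$, put $R=(x-\wt A)^{-1}$. If $e_0\to\dots\to e_j$ is a walk in the universal cover, with $v=t(e_0)$ and $v'=t(e_j)$, then
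\[
\zeta_{e_0}\cdots\zeta_{e_{j-1}}=\frac{R_{v,v'}}{R_{v,v}}\le\sum_{i\ge j}x^{-i}(\wt A^i)_{v,v'}.
\]
Here we used that $R_{v,v}\ge1/x$ and $\mathrm{dist}(v,v')=j$. Passing from vertices to oriented edges costs a factor of at most $d$ in the norm. So hypothesis (i) of Theorem \ref{thm:weights} holds with $\alpha=d/(d+\eps)$ and $C=d/(1-\alpha)$. Hypothesis (ii) holds with $P=I$.

Take $\beta=(1+\alpha)/2$, and choose $k$ with $K\beta^k\le\frac12$. The map $x\mapsto M(x)^k$ is Lipschitz on $[\rho+\eps,d]$, with a constant depending only on $d$ and $\eps$. Hence it suffices to have $\|M(x)^k\|\le\frac12$ at a bounded number of equally spaced points. Applying Theorem \ref{thm:weights} to the direct sum over these points finishes the proof.
\end{proof}

\end{document}
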